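\documentclass[11pt]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[margin=0.75in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}
\newcommand{\dd}{\mathrm d}
\newcommand{\Rh}{\widehat R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\bigskip\noindent\underline{\bf Step #1}\ }

\title{Convergence Rate of the Multi-marginal Schr\"odinger Bridge\\ with a Learned Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-marginal Schr\"odinger bridge with Brownian reference recovers the law of a stochastic differential equation (SDE) from its marginals only when the drift is a gradient. We study a remedy used in practice, which alternates between solving the bridge problem and refitting the drift of the reference. Its objective is not convex. We nevertheless prove that it converges from every starting point, with rates in the number $m$ of marginals and the number $n$ of rounds. On the torus, for a time-independent drift with $s$ derivatives, gradient or not, the KL error on path space is $O(n^{-s}+(mn)^{-s/2})$ under a nondegeneracy condition that is generic for smooth drifts. Thus finitely many marginals suffice for the iteration to recover the drift exactly. For time-dependent gradient drifts, $O(\log m)$ rounds give the error $O(m^{-s})$, compared with the bound $O(m^{-1})$ of~\cite{YKS} for a single bridge. Both rates are sharp. For any convex class of bounded measurable drifts containing the true one, the objective is $O(n^{-1}+m^{-1})$ with dimension-free constants.
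\end{abstract}

\section{Introduction}
Schr\"odinger bridges are a standard tool for reconstructing a stochastic process from snapshots of its marginal distributions, notably in single-cell trajectory inference~\cite{LZKS}. When the process solves an SDE with gradient drift, Yao, Kim and Schiebinger~\cite{YKS} showed that the bridge through $m+1$ equally spaced snapshots has KL error $O(m^{-1})$. Oscillators and regulatory networks with feedback do not have gradient drifts, and for them the error does not tend to zero. Several authors have therefore proposed to \emph{learn the reference}: compute the bridge, fit a drift to it within a model class, use the fitted SDE as the next reference, and repeat~\cite{SBB,Zhang,Guan}. This iteration decreases an entropy. To our knowledge, it has not been proved to find the true process.

We prove that it does once the snapshots are close enough in time. The results are global and apply to infinite-dimensional model classes. Theorem~\ref{thm:main} removes the gradient assumption for time-independent drifts. For the time-dependent gradient drifts of~\cite{YKS}, it gives an order of convergence limited only by smoothness. Throughout, the marginals are known exactly and the temperature is known.

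\subsection{Multi-marginal Schr\"odinger bridge with a learned reference}
We use the following notation.
\begin{itemize}
\item The state space $\cX$ is $\R^d$ or $\T^d=\R^d/2\pi\mathbb Z^d$, the latter with normalized Lebesgue measure. For a law $R$ on $C([0,T];\cX)$, its marginal at time $t$ is $R_t$.
\item A \emph{drift} is a bounded measurable map $b:[0,T]\times\cX\to\R^d$. We fix an initial law $\rho_0$ and let $Q^b$ be the law of
\[
\dd Z_t=b(t,Z_t)\,\dd t+\dd B_t,\qquad Z_0\sim\rho_0.
\]
Other temperatures are covered by rescaling time. The true drift is $b^*$, and $R^*=Q^{b^*}$, $\rho_t=R^*_t$.
\item The snapshot times are $0=t_0<\dots<t_m=T$. We put $I_j=[t_{j-1},t_j]$ and $\Delta_m=\max_j|I_j|$.
\item For vector fields, $\langle u,v\rangle_R=\int_0^T\!\int u\cdot v\,\dd R_t\,\dd t$, with norm $\|\cdot\|_R$. For $R=R^*$ we use the subscript $\rho$.
\item The squared Hellinger distance is $H^2(\mu,\nu)=\int(\sqrt{\dd\mu}-\sqrt{\dd\nu})^2\le\KL(\mu\,\|\,\nu)$. By Cauchy--Schwarz and the inequality $x^2\le2y^2+2(x-y)^2$,
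\begin{equation}\label{eq:hell}
\Big|\int f\,\dd(\mu-\nu)\Big|^2\le 2H^2(\mu,\nu)\int f^2\,\dd(\mu+\nu),\qquad
\int|f|\,\dd\mu\le2\int|f|\,\dd\nu+2\|f\|_\infty H^2(\mu,\nu).
\end{equation}
\end{itemize}

The multi-marginal Schr\"odinger bridge with reference drift $b$, and its cost, are
\begin{equation}\label{eq:bridge}
\Rh^b=\operatorname*{argmin}_{R:\ R_{t_j}=\rho_{t_j},\ 0\le j\le m}\KL(R\,\|\,Q^b),\qquad D(b)=\KL(\Rh^b\,\|\,Q^b).
\end{equation}
The bridge studied in~\cite{YKS} is $\Rh^0$. The cost measures how well $b$ explains the data: it vanishes exactly when $Q^b$ has the observed snapshots, and $\KL(\rho_{t_j}\,\|\,Q^b_{t_j})\le D(b)$ for all $j$.

Let $\cB$ be a convex set of drifts. Starting from any $b_0\in\cB$, \emph{reference refinement}~\cite{SBB} is the iteration
\begin{equation}\label{eq:iter}
b_{n+1}\in\operatorname*{argmin}_{b\in\cB}\KL(\Rh^{b_n}\,\|\,Q^b).
\end{equation}
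Our statements apply to every sequence satisfying~\eqref{eq:iter}. Such sequences exist when $\cB$ is compact in the uniform norm. The error after $n$ rounds is
\[
\mathcal E_n:=\KL(R^*\,\|\,\Rh^{b_n})\le\tfrac12\|b_n-b^*\|_\rho^2,
\]
where the inequality follows from Proposition~\ref{prop:facts} below. All our upper bounds on $\mathcal E_n$ are proved for the larger quantity on the right.

\subsection{Convergence rate with marginal constraints from a general SDE}
Let $W^s_L$ be the set of drifts on $\T^d$ whose weak spatial derivatives of order at most $s$ are bounded by $L$ at every time.

\begin{assumption}\label{ass:smooth}
The state space is $\T^d$, the times are $t_j=jT/m$, the law $\rho_0$ has a smooth positive density, and $b^*\in W^s_L$ for an integer $s\ge6$.
\end{assumption}

A rotational drift cannot be detected from stationary marginals~\cite{Weinreb}. For non-gradient drifts we therefore ask that the marginals move.

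\begin{assumption}\label{ass:excite}
Let $p_t(x)=(\rho_t(x),\nabla\rho_t(x))\in\R^{d+1}$. For every $x\in\T^d$, the matrix $G(x)=\int_0^Tp_t(x)p_t(x)^\top\dd t$ is invertible.
\end{assumption}

For each smooth time-independent $b^*$, this holds for an open dense set of initial densities (Remark~\ref{rem:generic}). Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:smooth}. In each case below there are $m_0,C,c>0$ such that the stated bound holds for all $m\ge m_0$, all $n\ge1$ and all $b_0\in\cB$.
\begin{enumerate}
\item[(a)] Let $\cB$ consist of all time-independent drifts in $W^s_L$. If $b^*\in\cB$ and Assumption~\ref{ass:excite} holds, then
\[
\mathcal E_n\le C\big[n^{-s}+(mn)^{-s/2}\big].
\]
\item[(b)] Let $\cB$ consist of all time-independent gradient drifts in $W^s_L$. If $b^*\in\cB$, then
\[
\mathcal E_n\le C\big[e^{-cn}+(mn)^{-s}\big].
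\]
\item[(c)] Let $s$ be even and $b^*=\nabla\Psi(t,x)$, with $|\partial_t^{s/2}b^*|\le L$. Divide $[0,T]$ into $K=\lfloor c_1m\rfloor$ equal intervals, where $c_1>0$ is a sufficiently small constant. Let $\cB$ consist of the gradient drifts in $W^s_{\Lambda_sL}$ that are continuous in $t$ and polynomial in $t$ of degree less than $s/2$ on each interval. Here $\Lambda_s$ is the Lebesgue constant of interpolation at $s/2$ equally spaced nodes, endpoints included. Then
\[
\mathcal E_n\le C\big[e^{-cn}+m^{-s}\big].
\]
\end{enumerate}
The constants depend only on $d,s,L,T,\rho_0$, on $\sup_x|G(x)^{-1}|$ in (a), and on $c_1$ in (c).
\end{theorem}

In (a) and (b) the error tends to zero as $n\to\infty$ with $m$ \emph{fixed}, although the model class is infinite-dimensional.

The next theorem needs no smoothness. We call $b^*$ \emph{identifiable} in a set of drifts if every member $b$ with $\dv((b-b^*)\rho_t)=0$ for a.e.\ $t$ satisfies $\|b-b^*\|_\rho=0$. Otherwise a different process in the model has the same marginals at all times, and no method can tell the two apart.

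\begin{theorem}\label{thm:general}
Let $\cX$, $\rho_0$ and the snapshot times be arbitrary. Let $\cB$ be a convex set of drifts containing $b^*$, with $\|b-b^*\|_\infty\le M$ for all $b\in\cB$.
\begin{enumerate}
\item[(i)] For all $b_0\in\cB$ and $n\ge1$,
\[
D(b_n)\le\frac{8M^2T}{n}+2M^4T\Delta_m.
\]
\item[(ii)] If $\cB$ is compact for $\|\cdot\|_\rho$ and $b^*$ is identifiable in $\cB$, then $\mathcal E_n\to0$ as $n\to\infty$ and $\Delta_m\to0$, at any relative speed and uniformly in $b_0$.
\item[(iii)] If the affine hull of $\cB$ is finite-dimensional and $b^*$ is identifiable in it, then $\mathcal E_n\le Ce^{-cn}$ for all sufficiently small $\Delta_m$. The constants do not depend on $b_0$ or on the snapshot times.
\end{enumerate}
\end{theorem}

The polynomial terms in Theorem~\ref{thm:main} cannot be improved. Neither can the term $\Delta_m$ in Theorem~\ref{thm:general}(i), because the iteration can be trapped at that level.

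\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:main}(a), suppose that $d\ge2$ and $b^*\in W^s_{L/2}$. For all $m\ge m_0$ and $n\ge1$ there is $b_0\in\cB$ with $\mathcal E_n\ge c[n^{-s}+(mn)^{-s/2}]$. In case (b), for any $d$, the same holds with the lower bound $c(mn)^{-s}$.
\item[(ii)] In Theorem~\ref{thm:main}(c), let $\rho_0$ be uniform. For large $m$, any path law $P$ computed from the snapshots has $\KL(R^*\,\|\,P)\ge cm^{-s}$ for some admissible $b^*$.
\item[(iii)] Let $\cX=\T^1$, $T=1$, $t_j=j/m$ and $b^*=0$, with $\rho_0$ uniform. There are absolute constants $M,c>0$ with the following property. For every large square $m$, there are a segment of drifts $\cB\ni0$ bounded by $M$ and a point $b_0\in\cB$ such that $D(b_n)\ge c/m$ and $\|b_n-b^*\|_\rho\ge c$ for all $n$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:general} follow from an estimate for a single round. It involves the error of the bridge \emph{between} snapshots,
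\[
\cH(b):=\int_0^TH^2(\Rh^b_t,\rho_t)\,\dd t.
\]

\begin{theorem}[The $n=1$ case]\label{thm:one}
Let $\cB$ be convex, let $b,\bar b\in\cB$, and let $b^+$ be obtained from $b$ by one round of~\eqref{eq:iter}. Suppose that $\|b-b^*\|_\infty\le M$ and $\|\bar b-b^*\|_\infty\le\eta$. Then, for all $\theta\in[0,1]$,
\begin{equation}\label{eq:one}
D(b^+)\le D(b)-\theta\Big[\tfrac12D(b)-2M^2\cH(b)-\eta\sqrt{2TD(b)}\Big]+\frac{\theta^2}{2}\|b-\bar b\|^2_{\Rh^b}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Hcrude}
\cH(b)\le\tfrac12\Delta_m\|b-b^*\|_\rho^2.
\end{equation}
\end{theorem}

Thus, if $b^*\in\cB$, the iteration can stall only at drifts with $D(b)\le4M^2\cH(b)$. For Theorem~\ref{thm:main}(a,b) we show that $\cH(b)\le C\Delta_mD(b)$ on all of $\cB$, which excludes this unless $D(b)=0$.

\subsection{Related literature}
Lavenant, Zhang, Kim and Schiebinger~\cite{LZKS} proved that a gradient diffusion is the entropy minimizer among all processes with its marginals. Building on a short-time estimate of Agarwal, Harchaoui, Mulcahy and Pal (see~\cite{AHMP}), the paper~\cite{YKS} made this quantitative.

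\begin{proposition}[Theorem 1.1 in~\cite{YKS}]
On $\T^d$, let $b^*=\nabla\Psi$ with $\Psi\in C^{2,4}$ and with $\nabla\log\rho_t$ uniformly bounded. Then $\KL(R^*\,\|\,\Rh^0)=O(\Delta_m)$.
\end{proposition}

Stability with respect to the marginals is studied in~\cite{YKS2}. The best rate we know of for a fixed reference is due to Tangpi, Wong and Zhang.

\begin{proposition}[Theorem 2.2 in~\cite{TWZ}]
On $\T^d$, let $\rho$ be smooth and positive, and let $b\in H^1_tH^q_x$ with $q>(d+1)/2$. Let $R^{b,\infty}$ minimize $\KL(\cdot\,\|\,Q^b)$ subject to $R_t=\rho_t$ for all $t$. For equally spaced times, $\KL(R^{b,\infty}\,\|\,\Rh^b)=O(m^{-\min(q,2)})$.
\end{proposition}

The drift of $R^{b,\infty}$ is $b$ plus a gradient, so this limit is $R^*$ only if $b^*-b$ is a gradient. The order also stops at two. Theorem~\ref{thm:main} shows that learning $b$ overcomes both restrictions.

The iteration~\eqref{eq:iter} is that of Shen, Berlinghieri and Broderick~\cite{SBB}, who show that its objective values converge. Related schemes appear in~\cite{Zhang,Guan}; the second also updates the diffusion coefficient, which we do not. The theorem of Csisz\'ar and Tusn\'ady~\cite{CT} on alternating minimization does not apply, since $\{Q^b:b\in\cB\}$ is not a convex set of measures. For finite Markov chains with an unrestricted one-step transition matrix there is a convex formulation~\cite{MRTK}. The iteration is also a form of the EM algorithm, whose general theory gives stationary points~\cite{Wu} or convergence near the truth~\cite{BWY}. Identifiability of non-gradient drifts is studied in~\cite{Guan,NM}.

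Our proof starts from two observations in~\cite{YKS}: the splitting of the KL error over the intervals $I_j$, and the Girsanov formula for that error in their Remark~1. We turn them into a weak quasi-convexity inequality in the sense of~\cite{HMR}. The bound $\cH\le C\Delta_mD$ plays the role of the tangential cone condition for Landweber iteration~\cite{HNS}. Recovering coefficients pointwise from sufficiently independent solutions, as we do with Assumption~\ref{ass:excite}, is a familiar idea in inverse problems~\cite{BU}.

We will use the following classical facts.

\begin{proposition}[\cite{Csiszar,Follmer,Leonard}]\label{prop:facts}
Let $b$ be a drift and $w=b-b^*$. The bridge $R=\Rh^b$ exists, is unique, and satisfies
\begin{equation}\label{eq:pyth}
\KL(R^*\,\|\,R)+D(b)\le\KL(R^*\,\|\,Q^b)=\tfrac12\|w\|_\rho^2.
\end{equation}
It is a Markov diffusion with drift coefficient $b+a$, for a measurable field $a(t,x)$. For every drift $b'$,
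\begin{equation}\label{eq:girs}
\KL(R\,\|\,Q^{b'})=\tfrac12\|a+b-b'\|_R^2,\qquad\KL(R^*\,\|\,R)=\tfrac12\|a+w\|_\rho^2.
\end{equation}
\end{proposition}

We recall why boundedness of the drifts suffices. Existence, uniqueness and~\eqref{eq:pyth} are Theorems 2.1 and 2.2 of~\cite{Csiszar}. They give $Q^b\sim R^*\ll R\ll Q^b$. Martingale representation and Girsanov's theorem then give~\eqref{eq:girs} with an adapted process $a_t$. By the superposition principle~\cite{Trevisan}, replacing $a_t$ by its conditional expectation given the current position yields a law with the same marginals. That law has strictly smaller cost unless $a_t$ is already a function of time and position. The density process of $R$ is therefore a multiplicative functional, and $R$ is Markov.

\section{Proof of Main Results}
We first deduce the convergence theorems from the one-round estimate. Section~\ref{sec:general} needs only the crude bound~\eqref{eq:Hcrude}. In Section~\ref{sec:main} we compare $D(b)$ with the error of predicting each snapshot from the previous one (\textbf{Step 1}), then with the residual of the Fokker--Planck equation (\textbf{Step 2}), and then with a negative Sobolev norm of the drift error (\textbf{Step 3}). Section~\ref{sec:one} proves the one-round estimate, and Section~\ref{sec:sharp} the lower bounds. Taking $\theta=0$ in~\eqref{eq:one} shows that $D(b_n)$ is nonincreasing, which we use throughout.

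\subsection{Proof of Theorem~\ref{thm:general} assuming Theorem~\ref{thm:one}}\label{sec:general}
Take $\bar b=b^*$ and $\eta=0$, and set $x_n=D(b_n)-2M^4T\Delta_m$. By~\eqref{eq:one} and~\eqref{eq:Hcrude},
\[
x_{n+1}\le x_n-\frac\theta2x_n+\frac{\theta^2}2M^2T.
\]
By~\eqref{eq:pyth}, $x_n\le M^2T/2$. If $x_n>0$, we may therefore take $\theta=x_n/(2M^2T)$ and obtain $x_{n+1}\le x_n-x_n^2/(8M^2T)$. As long as the sequence is positive, $1/x_n$ grows by at least $1/(8M^2T)$ per round. This proves (i).

Now let $b\in\cB$, with $w,R,a$ as in Proposition~\ref{prop:facts}, and let $f\in C_c^\infty([0,T]\times\cX)$. Apply It\^o's formula to $f$ under $R$ and under $R^*$. The two laws have the same marginals at $0$ and $T$, so
\[
\langle w,\nabla f\rangle_\rho=-\int_0^T\!\!\int\big(\partial_tf+b\cdot\nabla f+\tfrac12\Delta f\big)\,\dd(R_t-\rho_t)\,\dd t-\langle a,\nabla f\rangle_R.
\]
By~\eqref{eq:hell}, \eqref{eq:Hcrude} and $\|a\|_R^2=2D(b)$,
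\begin{equation}\label{eq:test}
|\langle w,\nabla f\rangle_\rho|\le C_f\Big(\sqrt{\Delta_m}\,\|w\|_\rho+\sqrt{D(b)}\Big),
\end{equation}
where $C_f$ does not depend on $b\in\cB$ or on the snapshot times.

For (ii), take any sequence of grids, starting points and round numbers with $\Delta_m\to0$ and $n\to\infty$. By (i) and~\eqref{eq:test}, each limit point $b\in\cB$ of the corresponding iterates has $\langle b-b^*,\nabla f\rangle_\rho=0$ for all $f$. Identifiability and compactness give $\|b_n-b^*\|_\rho\to0$.

For (iii), identifiability provides finitely many $f_i$ with $\|w\|_\rho\le\sum_i|\langle w,\nabla f_i\rangle_\rho|$ on the span of $\cB-b^*$. For small $\Delta_m$, \eqref{eq:test} then gives $\|w\|^2_\rho\le CD(b)$. Hence $\cH(b)\le C\Delta_mD(b)$ by~\eqref{eq:Hcrude}, and $\|w\|_R^2\le CD(b)$ by~\eqref{eq:hell}. For small $\Delta_m$, \eqref{eq:one} becomes $D(b^+)\le(1-\theta/4+C\theta^2)D(b)$. A small fixed $\theta$ gives geometric decay of $D(b_n)$, and so of $\|b_n-b^*\|_\rho^2$. \qed

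\subsection{Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:one}}\label{sec:main}
Write $\eps=T/m$, and take $m$ large enough that $\eps\le1$ is as small as needed. The constants in $\lesssim$ and $\asymp$ do not depend on $m$, $n$ or $b\in\cB$. In Steps 1--3 they do not depend on $c_1$ either.

The density $\rho$ solves $\partial_t\rho=\frac12\Delta\rho-\dv(b^*\rho)$. Differentiating up to five times in $x$ and using the maximum principle, we get
\begin{equation}\label{eq:reg}
\rho_t\asymp1,\qquad\|\rho_t\|_{W^{5,\infty}}+\|\partial_t\rho_t\|_{W^{3,\infty}}\lesssim1.
\end{equation}

In cases (a) and (b), let $\bar b=b^*$ and $\eta=0$. In case (c), let $\bar b$ be the piecewise Lagrange interpolant of $b^*$ in time, with $s/2$ equally spaced nodes on each of the $K$ intervals. It belongs to $\cB$, and $\eta:=\|\bar b-b^*\|_\infty\lesssim K^{-s/2}$.

Fix $b\in\cB$ and put $u=b-\bar b$ and $g=\bar b-b^*$. Write $R=\Rh^b$, $D=D(b)$, $\cH=\cH(b)$, and let $a$ be as in Proposition~\ref{prop:facts}. For $t\in I_j$, let $\sigma^j_t$ be the density of the SDE with drift $b$ started from $\rho_{t_{j-1}}$ at time $t_{j-1}$. The prediction errors are
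\[
e^j_t=\sigma^j_t-\rho_t,\qquad e_j=e^j_{t_j}.
\]
As in~\eqref{eq:reg}, $\sigma^j_t$ is bounded in $W^{2,\infty}$. So $\partial_t\sigma^j$ is bounded and $\|e^j_t\|_\infty\lesssim\eps$. Hence, for a constant $\Lambda\ge1$,
\begin{equation}\label{eq:hyp}
|b|\le\Lambda,\quad\eps|\nabla b|\le\Lambda,\quad\Lambda^{-1}\le\sigma^j\le\Lambda,\quad|e_j|\le(2\Lambda)^{-1},\quad e_j\text{ is Lipschitz}.
\end{equation}

Let $P_t=e^{t\Delta/2}$ and $\langle k\rangle^2=1+|k|^2$. For $\gamma\in\{0,1\}$, set $\lambda_\gamma(\kappa)=\kappa^{2\gamma}(1+\eps\kappa^2)$ and
\[
\|f\|_{(\gamma)}^2=\sum_{k\in\mathbb Z^d}\frac{|\hat f_k|^2}{\lambda_\gamma(\langle k\rangle)},\qquad
N(f)^2=\|f\|_{L^2}^2+\eps^{-1}\|f\|_{H^{-1}}^2=\sum_{k\in\mathbb Z^d}\frac{1+\eps\langle k\rangle^2}{\eps\langle k\rangle^2}|\hat f_k|^2.
\]
The norm dual to $\|\cdot\|_{(\gamma)}$ is $(\|f\|_{H^\gamma}^2+\eps\|f\|_{H^{\gamma+1}}^2)^{1/2}$. Multiplication by a $W^{2,\infty}$ function is therefore bounded for $\|\cdot\|_{(\gamma)}$, uniformly in $\eps$. Also $\|\dv F\|_{(1)}\le\|F\|_{(0)}$.

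\step{1:} We show, using only~\eqref{eq:hyp}, that
\begin{equation}\label{eq:step1}
D\asymp\sum_{j=1}^mN(e_j)^2.
\end{equation}

\begin{proof}
Let $D_j=\frac12\int_{I_j}\int|a|^2\,\dd R_t\,\dd t$, so that $D=\sum_jD_j$. Since $R_{t_{j-1}}=\sigma^j_{t_{j-1}}$, Girsanov's theorem on $I_j$ and data processing give
\begin{equation}\label{eq:Dj}
H^2(R_t,\sigma^j_t)\le\KL(R_t\,\|\,\sigma^j_t)\le D_j\qquad(t\in I_j).
\end{equation}
At $t=t_j$ we have $R_t=\rho_{t_j}$ and both densities are bounded, so $\|e_j\|_{L^2}^2\lesssim D_j$.

Next, drive the SDE with drift $b$ by the Brownian motion of $R$, from the same position at time $t_{j-1}$. Gr\"onwall's lemma and Cauchy--Schwarz give $W_2^2(\rho_{t_j},\sigma^j_{t_j})\lesssim\eps D_j$. For probability densities $\mu,\nu\le A$ on $\T^d$, one has $\|\mu-\nu\|_{H^{-1}}\le A^{1/2}W_2(\mu,\nu)$; see~\cite{Loeper,Peyre}. Thus $\|e_j\|_{H^{-1}}^2\lesssim\eps D_j$, and $N(e_j)^2\lesssim D_j$.

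For the opposite inequality we build a competitor in~\eqref{eq:bridge}. On $I_j$, put
\[
z_t=\frac{t-t_{j-1}}{\eps}P_{t_j-t}e_j,\qquad\nu_t=\sigma^j_t-z_t,\qquad
F_t=bz_t-\nabla z_t+\eps^{-1}\nabla\Delta^{-1}P_{t_j-t}e_j.
\]
This makes sense because $e_j$ has mean zero. The function $\nu_t\ge(2\Lambda)^{-1}$ is a probability density, and it equals $\rho_t$ at both ends of $I_j$. Since $\dv F=\partial_tz-\frac12\Delta z+\dv(bz)$,
\[
\partial_t\nu=\tfrac12\Delta\nu-\dv(b\nu+F).
\]
The field $F/\nu$ is bounded. By uniqueness for the Fokker--Planck equation, $Q^{b+F/\nu}$ has marginals $\nu_t$ and is admissible. Using $\int_0^\infty\|\nabla P_te_j\|^2_{L^2}\,\dd t\le\|e_j\|^2_{L^2}$, we conclude that
\[
D\le\frac12\int_0^T\!\!\int\frac{|F|^2}{\nu}\,\dd x\,\dd t\lesssim\sum_j\Big(\eps\|e_j\|_{L^2}^2+\|e_j\|_{L^2}^2+\eps^{-1}\|e_j\|^2_{H^{-1}}\Big).\qedhere
\]
\end{proof}

\step{2:} Define the residual $r_t=\dv(u_t\rho_t)$, and set
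\[
V=\int_0^T\|r_t\|_{(1)}^2\,\dd t,\qquad V'=\eps^2\int_0^T\|\partial_tr_t\|_{(1)}^2\,\dd t.
\]
We show that there is $c_0>0$ such that, whenever $V'\le c_0V$,
\begin{equation}\label{eq:step2}
V\lesssim D+\eta^2,\qquad D\lesssim V+\eta^2,\qquad\cH\lesssim\eps(D+\eta^2).
\end{equation}

\begin{proof}
Let $A_t=\int_0^tP_\tau\,\dd\tau$. Its Fourier multiplier increases with $t$, and at $t=\eps$ it is comparable to $\eps/(1+\eps\langle k\rangle^2)$. For $t\le\eps$ it follows that
\begin{equation}\label{eq:heat}
N(A_tf)^2\le N(A_\eps f)^2\asymp\eps\|f\|_{(1)}^2,\qquad
N\Big(\int_0^tP_{t-\tau}\dv F_\tau\,\dd\tau\Big)^2\lesssim\int_0^t\|F_\tau\|^2_{L^2}\,\dd\tau.
\end{equation}
For the last bound, apply Cauchy--Schwarz in time to each Fourier mode and use $\int_0^\eps e^{-\tau|k|^2}\dd\tau\lesssim\eps/(1+\eps\langle k\rangle^2)$.

On $I_j$ the error solves $\partial_te^j=\frac12\Delta e^j-r-\dv(be^j+g\rho)$, with $e^j_{t_{j-1}}=0$. Duhamel's formula and an integration by parts in time give
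\begin{equation}\label{eq:duhamel}
e^j_t=-A_{t-t_{j-1}}r_{t_{j-1}}-\int_{t_{j-1}}^tA_{t-\tau}\partial_\tau r_\tau\,\dd\tau-\int_{t_{j-1}}^tP_{t-\tau}\dv(be^j+g\rho)_\tau\,\dd\tau.
\end{equation}
Put
\[
\alpha_j=\eps\|r_{t_{j-1}}\|^2_{(1)},\qquad\beta_j=\eps^2\int_{I_j}\|\partial_tr_t\|_{(1)}^2\,\dd t,\qquad S_j=\sup_{t\in I_j}N(e^j_t)^2<\infty.
\]
By~\eqref{eq:heat}, the squared $N$-norms of the three terms in~\eqref{eq:duhamel} are at most $C\alpha_j$, $C\beta_j$ and $C\eps(S_j+\eta^2)$. At $t=t_j$ the first is at least $c\alpha_j$. For small $\eps$ we obtain
\[
S_j\lesssim\alpha_j+\beta_j+\eps\eta^2,\qquad N(e_j)^2\ge c\alpha_j-C(\beta_j+\eps\eta^2).
\]
Since $\int_{I_j}\|r_t-r_{t_{j-1}}\|^2_{(1)}\,\dd t\le\beta_j$, we have $V/2-V'\le\sum_j\alpha_j\le2V+2V'$. Summing over $j$ and using~\eqref{eq:step1} gives
\[
cV-C(V'+\eta^2)\le D\lesssim\sum_jS_j\lesssim V+V'+\eta^2.
\]
For small $c_0$ this proves the first two claims. For the third, \eqref{eq:Dj} and $\rho\gtrsim1$ give
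\[
H^2(R_t,\rho_t)\le2D_j+2H^2(\sigma^j_t,\rho_t)\lesssim D_j+S_j\qquad(t\in I_j).
\]
Therefore $\cH\lesssim\eps(D+\sum_jS_j)\lesssim\eps(D+\eta^2)$.
\end{proof}

\step{3:} Let $\gamma=1$ in case (a) and $\gamma=0$ in cases (b) and (c), and write $\lambda=\lambda_\gamma$. We show that $V'\le c_0V$, so that~\eqref{eq:step2} holds, and that
\begin{equation}\label{eq:step3}
\|u\|_\rho^2\lesssim\lambda(\kappa)(D+\eta^2)+\kappa^{-2s}\qquad\text{for all }\kappa\ge1.
\end{equation}

\begin{proof}
In case (a), the vector $U=(\dv u,u)$ does not depend on time, and
\[
r_t=p_t\cdot U,\qquad\partial_tr_t=\partial_tp_t\cdot U,\qquad U=G^{-1}\int_0^Tp_tr_t\,\dd t.
\]
By~\eqref{eq:reg} and Assumption~\ref{ass:excite}, the functions $p_t$, $\partial_tp_t$ and $G^{-1}$ are bounded in $W^{2,\infty}$. Hence
\begin{equation}\label{eq:Va}
V\asymp\|\dv u\|^2_{(1)}+\|u\|_{(1)}^2,\qquad V'\lesssim\eps^2V.
\end{equation}

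In cases (b) and (c), fix $t$ and write $u_t=\nabla\psi$ with $\psi$ of mean zero. Let $\chi=(1-\eps\Delta)^{-1}\psi$ and $X^2=\|\nabla\chi\|^2_{L^2}+\eps\|\nabla^2\chi\|^2_{L^2}$. By Parseval's identity, $X\ge\|u_t\|_{(0)}$. Integrating by parts,
\[
-\int r_t\chi=\int\rho_t|\nabla\chi|^2+\eps\int\rho_t|\nabla^2\chi|^2+\eps\int\nabla\rho_t\cdot\nabla^2\chi\,\nabla\chi\ge(c-C\sqrt\eps)X^2.
\]
By duality, the left side is at most $C\|r_t\|_{(1)}X$. So $\|u_t\|_{(0)}\lesssim\|r_t\|_{(1)}$. Conversely, $\|r_t\|_{(1)}\le\|\rho_tu_t\|_{(0)}\lesssim\|u_t\|_{(0)}$. Thus
\begin{equation}\label{eq:Vb}
V\asymp\int_0^T\|u_t\|^2_{(0)}\,\dd t.
\end{equation}
In the same way, $\|\partial_tr_t\|_{(1)}\lesssim\|u_t\|_{(0)}+\|\partial_tu_t\|_{(0)}$. In case (b) this gives $V'\lesssim\eps^2V$. In case (c), apply the inverse inequality for polynomials to each Fourier coefficient on each of the $K$ intervals. This gives $V'\lesssim\eps^2(1+K^2)V\lesssim(\eps^2+c_1^2)V$.

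In all cases $V'\le c_0V$ once $\eps$ and $c_1$ are small, and then $\int_0^T\|u_t\|^2_{(\gamma)}\dd t\lesssim V\lesssim D+\eta^2$. Splitting the Fourier series at $\langle k\rangle=\kappa$ gives
\[
\|u_t\|_{L^2}^2\le\lambda(\kappa)\|u_t\|_{(\gamma)}^2+\kappa^{-2s}\|u_t\|^2_{H^s}.
\]
Since $\|u_t\|_{H^s}\lesssim1$, this proves~\eqref{eq:step3}.
\end{proof}

\step{4: Conclusion.} By~\eqref{eq:step2}, there is $C_0\ge1$ such that, for small $\eps$, the bracket in~\eqref{eq:one} is at least $D/4$ whenever $D\ge C_0\eta^2$. For such $b$, \eqref{eq:hell} and~\eqref{eq:step3} give
\[
\|u\|_R^2\le2\|u\|_\rho^2+C\cH\lesssim\lambda(\kappa)D+\kappa^{-2s}.
\]
Let $\ell(\kappa)=\kappa^{-2s}/\lambda(\kappa)$. Taking $\theta$ to be a small multiple of $1/\lambda(\kappa)$ in~\eqref{eq:one}, we obtain
\begin{equation}\label{eq:contract}
D(b^+)\le\Big(1-\frac{c}{\lambda(\kappa)}\Big)D(b)\qquad\text{whenever}\quad D(b)\ge\max\{C_0\eta^2,\ell(\kappa)\}.
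\end{equation}

In case (c), take $\kappa=\eps^{-1/2}$, so that $\lambda(\kappa)=2$. Since $\eta^2\lesssim m^{-s}$, \eqref{eq:contract} gives $D(b_n)\lesssim e^{-cn}+m^{-s}$. By~\eqref{eq:step3}, the same bound holds for $\|b_n-b^*\|_\rho^2$.

In cases (a) and (b) we have $\eta=0$. Also $D(b_0)\lesssim\ell(1)$ and $\ell(\kappa)\lesssim\ell(2\kappa)$. By~\eqref{eq:contract}, reaching the level $\ell(1)$ takes a bounded number of rounds. Passing from $\ell(2^{i-1})$ to $\ell(2^i)$ takes at most $C\lambda(2^i)$ further rounds. Together with~\eqref{eq:step3}, this shows that
\[
n\ge C\sum_{i=0}^J\lambda(2^i)\quad\Longrightarrow\quad D(b_n)\le\ell(2^J)\quad\Longrightarrow\quad\|b_n-b^*\|^2_\rho\lesssim4^{-sJ}.
\]
The sum is $O(4^J+\eps16^J)$ in case (a) and $O(1+J+\eps4^J)$ in case (b). The largest admissible $J$ therefore satisfies
\[
4^{-J}\lesssim n^{-1}+(\eps/n)^{1/2}\quad\text{in (a)},\qquad4^{-J}\lesssim e^{-cn}+\eps/n\quad\text{in (b)}.
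\]
These give the stated rates. If no $J\ge0$ is admissible, then $n$ is bounded and the claim is trivial. \qed

\begin{rem}[Assumption~\ref{ass:excite} is generic]\label{rem:generic}
\normalfont Let $b^*$ be smooth and time-independent, and let $\mathcal Lf=\frac12\Delta f-\dv(b^*f)$. The assumption is an open condition on $\rho_0$ in $C^\infty$. If $G(x)$ is singular, some nonzero vector is orthogonal to $p_t(x)$ for all $t$. Differentiating at $t=0$ shows that the $(2d+1)\times(d+1)$ matrix with rows $(\mathcal L^i\rho_0,\nabla\mathcal L^i\rho_0)(x)$, $0\le i\le2d$, has rank at most $d$.

This matrix is a linear function of the $(4d+1)$-jet of $\rho_0$ at $x$. The function is onto, because the principal symbols $|\xi|^{2i}$ and $\xi_l|\xi|^{2i}$ are linearly independent. The matrices of rank at most $d$ form finitely many manifolds of codimension at least $d+1$. By Thom's jet transversality theorem, a dense set of $\rho_0$ avoids them at every $x\in\T^d$.
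\end{rem}

\subsection{Proof of Theorem~\ref{thm:one} (the $n=1$ case)}\label{sec:one}
Let $R,w,a$ be as in Proposition~\ref{prop:facts}. Write $\cH=\cH(b)$ and
\[
D=D(b)=\tfrac12\|a\|_R^2,\qquad\bar D=\tfrac12\|a\|_\rho^2.
\]
By~\eqref{eq:pyth} and~\eqref{eq:girs}, $\|a+w\|_\rho\le\|w\|_\rho$. In particular $\bar D\le2\|w\|^2_\rho<\infty$.

\step{1:} We prove~\eqref{eq:Hcrude}.

\begin{proof}
The laws $R^*$ and $R$ are Markov and have the same marginal at $t_{j-1}$. The KL divergence between their restrictions to $I_j$ is thus $\frac12\int_{I_j}\int|a+w|^2\,\dd\rho_t\,\dd t$. By data processing, this bounds $H^2(\rho_t,R_t)$ for each $t\in I_j$. Integrating in $t$ and summing over $j$ gives $\cH\le\frac12\Delta_m\|a+w\|_\rho^2\le\frac12\Delta_m\|w\|^2_\rho$.
\end{proof}

\step{2:} We show that the correction $a$ points towards the true drift:
\begin{equation}\label{eq:angle}
\langle a,w\rangle_R\le-\tfrac12D+2M^2\cH.
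\end{equation}

\begin{proof}
By~\eqref{eq:girs}, inequality~\eqref{eq:pyth} reads $\frac12\|a+w\|^2_\rho+D\le\frac12\|w\|_\rho^2$. Expanding the square gives
\[
\langle a,w\rangle_\rho\le-(D+\bar D).
\]
To replace $\rho$ by $R$, apply~\eqref{eq:hell} to $f=a\cdot w$, followed by Cauchy--Schwarz in time:
\[
|\langle a,w\rangle_R-\langle a,w\rangle_\rho|\le2M\sqrt{\cH(D+\bar D)}\le\tfrac12(D+\bar D)+2M^2\cH.
\]
Adding the two inequalities and dropping $-\bar D/2$ proves~\eqref{eq:angle}.
\end{proof}

\step{3: Conclusion.} Let $u=b-\bar b$. The drift $b-\theta u$ belongs to $\cB$, and $R$ is admissible in the problem defining $D(b^+)$. By~\eqref{eq:iter} and~\eqref{eq:girs},
\[
D(b^+)\le\KL(R\,\|\,Q^{b^+})\le\KL(R\,\|\,Q^{b-\theta u})=D+\theta\langle a,u\rangle_R+\frac{\theta^2}2\|u\|_R^2.
\]
Since $|u-w|\le\eta$, we have $\langle a,u\rangle_R\le\langle a,w\rangle_R+\eta\sqrt{2TD}$. Now~\eqref{eq:one} follows from~\eqref{eq:angle}. \qed

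\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
By~\eqref{eq:girs}, $b^+$ is the projection of $b+a$ on the convex set $\cB\ni b$ in the norm $\|\cdot\|_{\Rh^b}$. Hence $\|a\|_{\Rh^b}^2\ge\|b+a-b^+\|_{\Rh^b}^2+\|b^+-b\|_{\Rh^b}^2$, and so
\begin{equation}\label{eq:move}
\tfrac12\|b^+-b\|_{\Rh^b}^2\le D(b)-D(b^+).
\end{equation}
The iteration thus moves slowly when the cost is small.

\step{1: Proof of (i).} We keep the notation of Section~\ref{sec:main}. Let $\kappa$ be the least positive integer with $\lambda(\kappa)\ge C_1n$, where $C_1$ is a large constant. Put $A=\frac L2\kappa^{-s}$ and
\[
b_0=b^*+A\cos(\kappa x_1)\,\mathbf e,
\]
where $\mathbf e$ is the second coordinate vector in case (a) and the first in case (b). Then $b_0\in\cB$. In case (a) the perturbation is divergence-free. By~\eqref{eq:step2}, \eqref{eq:Va} and~\eqref{eq:Vb},
\[
D_0:=D(b_0)\lesssim A^2/\lambda(\kappa),\qquad\text{so}\qquad nD_0\lesssim A^2/C_1.
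\]

Let $\|\cdot\|_1$ be the norm of $L^1(\dd\rho_t\,\dd t)$. Then $\|b_0-b^*\|_1\gtrsim A$. By~\eqref{eq:step2}, $\cH(b_i)\lesssim D_0$ for all $i$. The second inequality in~\eqref{eq:hell}, followed by~\eqref{eq:move} and Cauchy--Schwarz, gives
\[
\|b_n-b_0\|_1\lesssim\sum_{i<n}\Big(\|b_{i+1}-b_i\|_{\Rh^{b_i}}+\cH(b_i)\Big)\lesssim\sqrt{nD_0}+nD_0.
\]
Let $a,D,\bar D,\cH$ be the quantities of Section~\ref{sec:one} for $b_n$. By the first inequality in~\eqref{eq:hell},
\[
\|a\|_1\le\sqrt{2TD}+2\sqrt{\cH(D+\bar D)}\lesssim\sqrt{D_0}.
\]
For $C_1$ large it follows that $\|a+b_n-b^*\|_1\gtrsim A$. By~\eqref{eq:girs}, $\mathcal E_n\gtrsim A^2\asymp\kappa^{-2s}$. Finally, $\kappa^2\lesssim\min\{n,\sqrt{mn}\}$ in case (a), and $\kappa^2\lesssim mn$ in case (b).

\step{2: Proof of (ii).} Let $\eps=T/m$ and $y(t)=c_2\eps^{s/2+1}\sin(\pi t/\eps)$. The density $1+y(t)\cos x_1$ solves the Fokker--Planck equation with drift
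\[
b(t,x)=-\frac{(y'+y/2)\sin x_1}{1+y\cos x_1}\,\mathbf e_1.
\]
This drift is odd in $x_1$, so it is the gradient of a periodic function. It is admissible for small $c_2$. All its snapshots are uniform, as are those of the zero drift, so both lead to the same $P$.

On path space, the variable $\int_0^Tb(t,\omega_t)\cdot\dd\omega_t$ has mean zero under $Q^0$ and mean $\|b\|_{Q^b}^2\asymp\eps^s$ under $Q^b$. Its second moment is $O(\eps^s)$ under both. By~\eqref{eq:hell}, $H^2(Q^b,Q^0)\gtrsim\eps^s$. The claim follows from
\[
\KL(Q^b\,\|\,P)+\KL(Q^0\,\|\,P)\ge\tfrac12H^2(Q^b,Q^0).
\]

\step{3: Proof of (iii).} We construct a drift whose effect on the snapshots vanishes to first order and nearly vanishes to second order. On $[0,1]\times\T^1$, let
\[
y(t)=\sin\pi t,\qquad f_1=y(t)\cos x,\qquad v=1-(y'+y/2)\sin x.
\]
Then $(\partial_t-\frac12\partial_x^2)f_1=-\partial_xv$, and $f_1$ vanishes at $t=0$ and $t=1$. Let $f_2$ solve $(\partial_t-\frac12\partial_x^2)f_2=-\partial_x(vf_1)$ with $f_2(0,\cdot)=0$. The coefficient of $\sin x$ in $f_2(1,\cdot)$ is $\int_0^1e^{-(1-t)/2}y(t)\,\dd t>0$, so $f_2(1,\cdot)\ne0$.

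Let $m=\kappa^2$, $\delta=1/\kappa$ and $\alpha\in(1,2]$. Define $\cB=\{\theta h:0\le\theta\le1\}$, where
\[
h(t,x)=\big[v\,(1-\alpha\delta f_1)\big](mt-j+1,\kappa x)\qquad(t\in I_j).
\]
These drifts are bounded by an absolute constant $M$. In the variables $(mt-j+1,\kappa x)$, the SDE with drift $\theta h$ has drift $\theta\delta v(1-\alpha\delta f_1)$. Started from the uniform law, its density in these variables is
\[
1+\theta\delta f_1+\delta^2\theta(\theta-\alpha)f_2+O(\delta^3),
\]
uniformly in $\theta$ and $\alpha$. Indeed, the displayed terms solve the Fokker--Planck equation up to a source of size $O(\delta^3)$, and the maximum principle applies.

Thus~\eqref{eq:hyp} holds for large $m$, and $e_j=\delta^2\theta(\theta-\alpha)f_2(1,\kappa\,\cdot)+O(\delta^3)$. All frequencies of $e_j$ are nonzero multiples of $\kappa=\eps^{-1/2}$, so $N(e_j)\asymp\|e_j\|_{L^2}$. By~\eqref{eq:step1}, with absolute constants,
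\begin{equation}\label{eq:barrier}
c\,\delta\,\theta(\alpha-\theta)-C\delta^2\le\sqrt{D(\theta h)}\le C\delta\,\theta(\alpha-\theta)+C\delta^2.
\end{equation}
Fix $\alpha$ so close to $1$ that $D(h)<\inf_{1/3\le\theta\le1/2}D(\theta h)$ for all large $m$.

Start from $b_0=h$ and write $b_n=\theta_nh$. Since the cost does not increase, $\theta_n\notin[1/3,1/2]$. The spatial mean of $v$ is $1$, so $\|h\|_\rho\gtrsim1$. By~\eqref{eq:hell} and~\eqref{eq:Hcrude}, also $\|h\|_{\Rh^{b_n}}\gtrsim1$ for large $m$. Then~\eqref{eq:move} and~\eqref{eq:barrier} give $|\theta_{n+1}-\theta_n|\lesssim\delta$, so the sequence cannot jump over $[1/3,1/2]$. Hence $\theta_n>1/2$ for all $n$. It follows that $\|b_n\|_\rho\gtrsim1$ and, by~\eqref{eq:barrier}, that $D(b_n)\gtrsim\delta^2=1/m$. \qed

\end{document}
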